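\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\re}{\mathbb{R}}
\newcommand{\QM}{\operatorname{QM}}
\newcommand{\Ideal}{\operatorname{Ideal}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\fsos}{f_{k,\mathrm{sos}}}
\newcommand{\fmom}{f_{k,\mathrm{mom}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Tight relaxations for matrix polynomial optimization]
{Tight relaxations for matrix polynomial optimization without multiplier expressions or Archimedeanness}
\author{Claude}
\date{Autonomous unpublished manuscript}

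\begin{abstract}
We study Moment-SOS relaxations of matrix polynomial optimization that are strengthened by the KKT conditions. Huang, Nie, Wang and Xie proved tightness when the minimum is achieved at a KKT point, the multiplier matrix has a polynomial expression, and an Archimedean condition holds. We give a hierarchy that is tight under the first assumption alone, at an order depending only on the dimensions and degrees. It treats the multiplier matrix linearly, has one additional variable, and uses compound matrices of the constraint. For the original hierarchy, we give a necessary and sufficient condition for tightness. We also show that its Archimedean assumption can be dropped in general if and only if there are at most two variables or the matrix has size at most two.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the matrix polynomial optimization problem
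\begin{equation}\label{mpo}
\left\{\begin{array}{rl}
\min\limits_{x\in\re^n} & f(x)\\
\st & G(x)\succeq 0,
\end{array}\right.
\end{equation}
with a nonconstant polynomial $f$ and a symmetric $m$-by-$m$ matrix polynomial $G$. We write $K$ for its feasible set and $f_{\min}$ for its optimal value.

The Moment-SOS hierarchy \cite{Las} was extended to \eqref{mpo} in \cite{HL,SH}. It converges asymptotically under an Archimedean condition. It is tight, i.e., it converges in finitely many steps, if nondegeneracy, strict complementarity and second order sufficiency also hold at all minimizers \cite{HN}.

Tightness can be obtained more generally by adding optimality conditions to the constraints. For scalar constraints, the Lagrange multipliers have been treated as new variables \cite{DNP,Mai}, eliminated \cite{AM,NieJac}, or expressed as polynomials in $x$ \cite{NieLME}. Noncompact sets are handled in these works mainly by preorderings.

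Huang, Nie, Wang and Xie \cite{HNWX} developed the last approach for matrix constraints. Their main result \cite[Theorem~4.2]{HNWX} gives tightness under three hypotheses:
\begin{itemize}
\item[(H1)] the value $f_{\min}$ is achieved at a Karush-Kuhn-Tucker (KKT) point;
\item[(H2)] one matrix polynomial $\Theta(x)$ gives every multiplier matrix at every KKT point;
\item[(H3)] the quadratic module of the strengthened problem is Archimedean.
\end{itemize}
The method was later applied to copositivity over the semidefinite cone \cite{HX}, where the feasible set is compact and $\Theta$ is explicit. Hypothesis (H2) is guaranteed when $G$ is nondegenerate at all complex points, but it fails whenever a multiplier is not unique. Hypothesis (H3) forces the set of KKT points to be bounded. It is natural to ask whether they are needed.

\subsection*{Contributions}
For a vector $h$ and a symmetric matrix $\Lambda$, let
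\[
\nabla G[h]=\sum_{i=1}^n h_i\frac{\partial G}{\partial x_i},\qquad
\nabla G^*[\Lambda]=\Big(\tr\big(\tfrac{\partial G}{\partial x_i}\Lambda\big)\Big)_{i=1}^n .
\]
We call $(u,\Lambda)$ a KKT pair, and $u$ a KKT point, if
\begin{equation}\label{kkt}
\nabla f(u)=\nabla G(u)^*[\Lambda],\quad G(u)\Lambda=0,\quad G(u)\succeq0,\quad \Lambda\succeq0 .
\end{equation}
Using the entries of $\Lambda$ as variables would add $m(m+1)/2$ of them. We instead keep only the moments that are linear in $\Lambda$, and add the inequality $\tr\Lambda\le\tau$ for a single scalar $\tau$. We also allow the redundant constraints $G^{[j]}\succeq0$ for $j\le s$, where $G^{[j]}$ is the matrix of $j$-by-$j$ minors of $G$. The choice $s=1$ adds nothing to $G\succeq0$. The results are as follows.
\begin{itemize}
\item[i)] If $s\ge\min\{m/2,\,n-1\}$, the resulting hierarchy is tight under (H1) alone. The order of tightness is bounded in terms of $n$, $m$ and the degrees (Theorem~\ref{main}(i)).
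\item[ii)] For every $s$, we give a necessary and sufficient condition for tightness. It applies both to this hierarchy and to that of \cite{HNWX}, and it contains \cite[Theorem~4.2]{HNWX} (Theorem~\ref{main}(ii)).
\item[iii)] For the unmodified hierarchy of \cite{HNWX}, (H3) can be deleted if $\min\{n,m\}\le2$. For all $n,m\ge3$, even asymptotic convergence can fail without it. More generally, the bound $m/2$ in i) is sharp (Corollary~\ref{cor:orig} and Theorem~\ref{sharp}).
\item[iv)] In the setting of i), flat truncation holds at all large orders whenever \eqref{mpo} has finitely many minimizers (Theorem~\ref{flat}).
\end{itemize}

Section~\ref{sc:pre} collects the algebraic tools. Section~\ref{sc:mult} describes the linear treatment of multipliers. The hierarchies and the main theorem are in Section~\ref{sc:hier}, and the proof is in Section~\ref{sc:proof}. Section~\ref{sc:flat} concerns the extraction of minimizers. Section~\ref{sc:ex} gives the counterexamples, and Section~\ref{sc:con} concludes.

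\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
Let $z$ be a tuple of variables containing $x$. Gradients are always taken in $x$. The space of polynomials of degree at most $k$ is $\re[z]_k$, and $[z]_k$ is the vector of its monomials. The cone of sums of squares (SOS) is $\Sigma[z]$, and $\Sigma[z]_k=\Sigma[z]\cap\re[z]_k$. A matrix polynomial is SOS if it is a sum of matrices $ww^T$ with polynomial vectors $w$. The sum of the squared entries of a vector or matrix $E$ is $\|E\|^2$.

The $j$th compound matrix $G^{[j]}$ consists of the $j$-by-$j$ minors of $G$. We put $\GG_s=(G^{[1]},\dots,G^{[s]})$ for $1\le s\le m$. By the Cauchy-Binet formula,
\begin{equation}\label{CB}
G=P\Delta P^T\quad\Longrightarrow\quad G^{[j]}=P^{[j]}\Delta^{[j]}(P^{[j]})^T .
\end{equation}
If $\Delta$ is diagonal, so is $\Delta^{[j]}$, and its diagonal consists of the products of $j$ diagonal entries of $\Delta$ with distinct indices. In particular, $G^{[j]}\succeq0$ on $K$.

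\subsection{Some basics on quadratic modules}
A quadratic module of a ring is a subset that contains $1$ and is closed under addition and under multiplication by squares. For a tuple $\mathcal H$ of symmetric matrix polynomials, $\QM[\mathcal H]$ consists of the sums of squares and of terms $w^THw$ with $H\in\mathcal H$. In $\QM[\mathcal H]_{2k}$, the squares have degree at most $2k$ and $2\deg w+\deg H\le2k$. The ideal generated by the entries of a tuple $\mathcal H$ is $\Ideal[\mathcal H]$. Its truncation $\Ideal[\mathcal H]_{2k}$ is spanned by the multiples of these entries of degree at most $2k$.

For $y=(y_\alpha)_{|\alpha|\le2k}$, let $\langle\sum p_\alpha z^\alpha,y\rangle=\sum p_\alpha y_\alpha$. The localizing matrix $L_H^{(k)}[y]$ represents the quadratic form $w\mapsto\langle w^THw,y\rangle$ on the vectors with $2\deg w+\deg H\le2k$. The moment matrix is $M_k[y]=L_1^{(k)}[y]$.

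A quadratic module of $\re[x]$ is Archimedean if it contains $\rho-\|x\|^2$ for some $\rho>0$. By Scherer and Hol \cite{SH}, an Archimedean $\QM[\mathcal H]$ contains every polynomial that is positive on $\{x:\mathcal H(x)\succeq0\}$.

The definitions above make sense over any real closed field $R$. Let $Q$ be a quadratic module of $R[z]$ and let $\pp$ be a prime ideal. Write $F_\pp$ for the fraction field of $R[z]/\pp$, and $\bar a$ for the image of $a$ in it. Let $Q(\pp)$ be the quadratic module of $F_\pp$ generated by the image of $Q$. We call $\pp$ a \emph{$Q$-prime} if $-1\notin Q(\pp)$. The next lemma is standard.

\begin{lem}\label{prime}
{\rm(i)} If $\pp$ is a $Q$-prime, then $F_\pp$ is a real field and $\pp$ contains every ideal contained in $Q$.

{\rm(ii)} Let $T\subseteq R[z]$ be a multiplicative set with $1\in T$. If every $Q$-prime meets $T$, then $-t^2\in Q$ for some $t\in T$.
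\end{lem}

\begin{proof}
(i) The set $Q(\pp)$ contains all sums of squares, so $F_\pp$ is real. If $-a^2\in Q$ and $\bar a\ne0$, then $-1\in Q(\pp)$. This gives the second claim.

(ii) Suppose there is no such $t$. Then $\{a/t^2:a\in Q,\,t\in T\}$ is a quadratic module of $T^{-1}R[z]$ not containing $-1$. Enlarge it to a quadratic module $S$ that is maximal with this property. Then $S\cap-S$ is a prime ideal \cite[Section~5.1]{PD}. Its contraction $\pp$ to $R[z]$ does not meet $T$, so $-1\in Q(\pp)$. Clearing denominators gives $c\notin\pp$ and $a\in Q$ with $c^2+a\in\pp$. Hence $-c^2\in S$, so $c^2\in\pp$, a contradiction.
\end{proof}

\subsection{Quadratic forms over real fields}
Let $\phi$ be a diagonal quadratic form with nonzero entries in a real field $F$. It is \emph{weakly isotropic} if an orthogonal sum of copies of $\phi$ has a nontrivial zero. That sum then represents every element of $F$. So a quadratic module containing the entries of a weakly isotropic form contains $-1$.

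Let $\nu$ be a valuation of $F$ with value group $\Gamma$ and real residue field $F_\nu$. Group the entries of $\phi$ by their values in $\Gamma/2\Gamma$. Within a group, the entries become units after multiplication by one common factor and by squares. Their residues are the entries of a \emph{residue form} of $\phi$. We use two local-global principles.

\begin{theorem}\label{LG}
{\rm(i) (Pfister; see \cite[Chapter~VIII]{Lam05})} If $\phi$ has signature zero at every ordering of $F$, then an orthogonal sum of copies of $\phi$ is hyperbolic.

{\rm(ii) (Br\"ocker, Prestel \cite{Br,Pr}; see \cite[Section~18]{Lam83})} Suppose $\phi$ is indefinite at every ordering of $F$. Suppose also that, for every valuation with real residue field at which $\phi$ has at least two residue forms, one of them is weakly isotropic. Then $\phi$ is weakly isotropic.
\end{theorem}

We also need two facts about such valuations \cite{EP}. First, by the Baer-Krull theorem, every ordering of $F_\nu$ lifts to an ordering of $F$ in which units have the signs of their residues. Moreover, the signs of elements whose values are linearly independent in $\Gamma/2\Gamma$ can be prescribed. Second, if $R\subseteq F$ is real closed, then its residue field $R_\nu$ is real closed and its value group is divisible. Abhyankar's inequality therefore gives
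\begin{equation}\label{abh}
\dim_{\mathbb F_2}\Gamma/2\Gamma+\operatorname{trdeg}(F_\nu/R_\nu)\le\operatorname{trdeg}(F/R).
\end{equation}

\section{Lagrange multiplier matrices with bounded trace}\label{sc:mult}

Hypothesis (H2) can fail for simple problems.

\begin{example}\label{ex:noLME}
(i) Let $f=x_1+x_2$ and $G=\diag(x_1,x_2)$. At the origin, every $\Lambda\succeq0$ with unit diagonal is a multiplier.

(ii) Let $n=2$, $f=-\|x\|^2$ and $G=(1+x_1^2)(1-\|x\|^2)$. Each point of the unit circle has the unique multiplier $1/(1+x_1^2)$. This is not a polynomial function on the circle, since $1+x_1^2$ has zeros on its complex Zariski closure.
\end{example}

We use instead the inequalities that follow linearly from \eqref{kkt} and $\tr\Lambda\le\tau$. Fix $\tau\in\re[z]$. Let $\Crit[\tau]$ be the set of polynomials
\[
h^T\nabla f+b\tau\qquad(h\in\re[z]^n,\ b\in\Sigma[z])
\]
for which there is $U\in\re[z]^{m\times m}$ such that
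\begin{equation}\label{W}
W:=\nabla G[h]+bI_m+UG+GU^T\quad\text{is SOS}.
\end{equation}
This set is closed under addition and under multiplication by squares. At a KKT pair, we have
\[
h^T\nabla f+b\tau=\tr(W\Lambda)+b\,(\tau-\tr\Lambda),
\]
which is nonnegative if $\tr\Lambda\le\tau$. These inequalities are already present in the relaxations of \cite{HNWX}, as the next lemma shows.

\begin{lem}\label{contain}
For every symmetric $m$-by-$m$ matrix polynomial $\Theta$,
\[
\Crit[\tr\Theta]\subseteq\Ideal[G\Theta,\nabla f-\nabla G^*[\Theta]]+\QM[\Theta].
\]
\end{lem}

\begin{proof}
With $W$ as in \eqref{W}, we have $\tr(W\Theta)\in\QM[\Theta]$ and
\[
h^T\nabla f+b\tr\Theta=h^T(\nabla f-\nabla G^*[\Theta])-2\tr(UG\Theta)+\tr(W\Theta).\qedhere
\]
\end{proof}

\section{The strengthened matrix Moment-SOS hierarchies}\label{sc:hier}

Fix an integer $1\le s\le m$. We treat three types of hierarchies together.
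\begin{itemize}
\item[(A)] $\tau$ is a new variable, and $z=(x,\tau)$.
\item[(B)] $\tau\in\re[x]$ is given, for instance a constant, and $z=x$.
\item[(C)] A symmetric matrix polynomial $\Theta(x)$ is given, and $z=x$.
\end{itemize}
Let $d$ bound the degrees of $f$, $G$, and $\tau$ or $\Theta$. Consider orders $k$ with $2k\ge\max\{s,2\}d$. Define $\Crit[\tau]_{2k}$ by requiring $h,b,U$ to have degree at most $2k-d$. Put
\[
Q_{2k}=\begin{cases}
\QM[\GG_s]_{2k}+\Crit[\tau]_{2k}&\text{for (A), (B)},\\
\QM[\GG_s,\Theta]_{2k}+\Ideal[G\Theta,\nabla f-\nabla G^*[\Theta]]_{2k}&\text{for (C)}.
\end{cases}
\]
The union $Q$ of these increasing cones is a quadratic module of $\re[z]$. The SOS relaxation of order $k$ is the semidefinite program
\begin{equation}\label{sos}
\fsos=\sup\{\gamma:\ f-\gamma\in Q_{2k}\}.
\end{equation}

For types (A) and (B), the moment relaxation also involves symmetric $m$-by-$m$ matrices $Y=(Y_\alpha)_{|\alpha|\le2k}$, where $Y_\alpha$ stands for the moment of $z^\alpha\Lambda$. Let $\langle\sum H_\alpha z^\alpha,Y\rangle=\sum\tr(H_\alpha Y_\alpha)$ and $M_k[Y]=(Y_{\alpha+\beta})_{|\alpha|,|\beta|\le k}$. The relaxation is
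\begin{equation}\label{mom}
\left\{\begin{array}{rl}
\min&\langle f,y\rangle\\
\st&\langle h^T\nabla f,y\rangle=\langle\nabla G[h],Y\rangle\quad(h\in\re[z]_{2k-d}^n),\\
&\langle UG,Y\rangle=0\quad(U\in\re[z]_{2k-d}^{m\times m}),\\
&\langle b\tau,y\rangle\ge\langle bI_m,Y\rangle\quad(b\in\Sigma[z]_{2k-d}),\\
&L^{(k)}_{G^{[j]}}[y]\succeq0\quad(j=1,\dots,s),\\
&y_0=1,\quad M_k[y]\succeq0,\quad M_k[Y]\succeq0 .
\end{array}\right.
\end{equation}
The third constraint, which we call the trace constraint, is a single linear matrix inequality. For type (C), the relaxation is
\begin{equation}\label{momC}
\left\{\begin{array}{rl}
\min&\langle f,y\rangle\\
\st&\langle p,y\rangle=0\quad(p\in\Ideal[G\Theta,\nabla f-\nabla G^*[\Theta]]_{2k}),\\
&L^{(k)}_{G^{[j]}}[y]\succeq0\quad(j=1,\dots,s),\\
&y_0=1,\quad M_k[y]\succeq0,\quad L^{(k)}_\Theta[y]\succeq0 .
\end{array}\right.
\end{equation}
In each case the optimal value is denoted by $\fmom$. Type (C) with $s=1$ is the hierarchy of \cite{HNWX}, up to truncation conventions that do not affect convergence or tightness.

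\subsection{Tightness of the hierarchies}
A hierarchy is \emph{tight} if $\fsos=\fmom=f_{\min}$ for all large $k$.

\begin{ass}\label{ass}
There is a KKT pair $(u,\Lambda)$ with $f(u)=f_{\min}$. For type {\rm(B)} it satisfies $\tr\Lambda\le\tau(u)$, and for type {\rm(C)} it satisfies $\Lambda=\Theta(u)$.
\end{ass}

For type (A) this is exactly (H1). For type (C) it follows from (H1) and (H2). It implies
\begin{equation}\label{weak}
\fsos\le\fmom\le f_{\min}.
\end{equation}
Indeed, a feasible $y$ is nonnegative on $Q_{2k}$. For elements of $\Crit[\tau]_{2k}$, this follows from $\langle h^T\nabla f+b\tau,y\rangle\ge\langle W,Y\rangle\ge0$. For the second inequality, take $y_\alpha=\hat z^\alpha$ and $Y_\alpha=\hat z^\alpha\Lambda$, where $\hat z=(u,\tr\Lambda)$ for type (A) and $\hat z=u$ otherwise.

\begin{theorem}\label{main}
Consider a hierarchy of type {\rm(A)}, {\rm(B)} or {\rm(C)}, and suppose Assumption~\ref{ass} holds.
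\begin{itemize}
\item[(i)] There is an integer $N$, depending only on $n,m,d$, such that if $s\ge\min\{m/2,\,n-1\}$, then
\[
\fsos=\fmom=f_{\min}\quad\text{for all }k\ge N .
\]
\item[(ii)] For arbitrary $s$, the hierarchy is tight if and only if for every $v<f_{\min}$ there is $\rho>0$ with
\begin{equation}\label{level}
\rho-\|x\|^2\in Q+\Ideal[f-v].
\end{equation}
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sc:proof}. Condition \eqref{level} holds if $\QM[G]$ is Archimedean. By Schm\"udgen's theorem \cite{Sch}, it also holds if the level sets of $f$ are compact. In these cases $s=1$ suffices. For type (C), condition \eqref{level} follows from (H3), so part (ii) contains \cite[Theorem~4.2]{HNWX}.

Some condition on $s$ is needed in part (i). As in \cite{HNWX}, we call $G$ \emph{nondegenerate} if, for each $x\in\mathbb C^n$, the only complex symmetric $X$ with $G(x)X=0$ and $\nabla G(x)^*[X]=0$ is $X=0$.

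\begin{theorem}\label{sharp}
Let $n,m\ge2s+1$. There are a polynomial $f$ and a nondegenerate affine $G$, satisfying {\rm(H1)} and {\rm(H2)}, such that
\[
\fsos=\fmom=0<f_{\min}\quad\text{for every order }k .
\]
This holds for type {\rm(A)}, for type {\rm(B)} with any constant $\tau\ge0$, and for type {\rm(C)} with any $\Theta$ constructed as in \cite[Section~3]{HNWX}.
\end{theorem}

This is proved in Section~\ref{sc:ex}. Taking $s=1$ in the two theorems gives the following.

\begin{cor}\label{cor:orig}
Fix $n$ and $m$. The hierarchy of \cite{HNWX} is tight for all data satisfying {\rm(H1)} and {\rm(H2)} if and only if $\min\{n,m\}\le2$.
\end{cor}

The additional variable in type (A) can be avoided. Substituting a constant for it maps the cone $Q_{2k}$ of type (A) into that of type (B). So if (A) is tight at order $k$, then so is (B), for every constant $\tau\ge\tr\Lambda$. For linear matrix inequalities, no bound is needed at all.

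\begin{cor}\label{cor:lmi}
Suppose $G$ is affine, $G(x^0)\succ0$ for some $x^0$, and $f_{\min}$ is achieved. Take $z=x$, delete the trace constraint from \eqref{mom}, and require $b=0$ in \eqref{sos}. The resulting hierarchy is tight if $K$ is bounded or if $s\ge\min\{m/2,n-1\}$.
\end{cor}

\begin{proof}
By Slater's condition, a minimizer $u$ has a multiplier $\Lambda$. So \eqref{weak} holds for the modified relaxations. Choose $c>0$ with $G(x^0)\succeq cI_m$, and put $h_0=(x^0-x)/c$ and $\tau=h_0^T\nabla f$. Since $\nabla G[h_0]+G/c=G(x^0)/c\succeq I_m$, we have $\tau(u)\ge\tr\Lambda$.

Replace $(h,b,U)$ by $(h+bh_0,\,0,\,U+\frac{b}{2c}I_m)$. This preserves $h^T\nabla f+b\tau$ and adds the SOS matrix $b\,(G(x^0)/c-I_m)$ to $W$. Thus the modified cone of order $k+1$ contains the cone $Q_{2k}$ of type (B). Now apply Theorem~\ref{main}, noting that $\QM[G]$ is Archimedean when $G$ is affine and $K$ is bounded \cite{KS}.
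\end{proof}

\subsection{A comparison with earlier work}
Representing multipliers by linear functionals is not new. Ara\'ujo et al.\ \cite{Ara} do this for noncommutative KKT conditions. Wang \cite{Wang} studies relaxations that are linear in bounded auxiliary parameters, and proves asymptotic convergence under an Archimedean condition, together with a flatness test. Type (B) is a relaxation of that kind. What is new here, as far as we know, is that such linear constraints with a trace bound force finite convergence. This appears to be new for scalar constraints as well.

For diagonal $G$, the compound matrices consist of products of the constraints. The bound $m/2$ and its counting argument are adapted from Jacobi and Prestel \cite{JP}, who showed that about half of the products suffice in Schm\"udgen's theorem. The use of Theorem~\ref{LG}(ii) for quadratic modules also comes from \cite{JP}. A Positivstellensatz with full matrix preorderings is given in \cite{Cim}. For scalar constraints, with all multipliers as variables, Mai \cite{Mai} gave explicit order bounds that are independent of the coefficients.

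\section{Proof of tightness}\label{sc:proof}

The proof of Theorem~\ref{main} has three steps.
\begin{description}
\item[{\rm Step 1}] We show that $f$ is constant modulo every $Q$-prime. This gives SOS type representations of bounded degree, governed by a finite set $Z$ of values.
\item[{\rm Step 2}] We prove a Positivstellensatz on the level sets of $f$, which excludes from $Z$ the values below $f_{\min}$.
\item[{\rm Step 3}] We combine these facts and make the order uniform.
\end{description}
For the sake of Step 3, the first two steps are carried out over an arbitrary real closed field $R$.

\subsection{Step 1: finiteness of the critical values}
The argument in \cite{HNWX} works on the complex variety of KKT points. Types (A) and (B) provide no equations for such a variety, so we construct a certificate directly.

\begin{lem}\label{key}
Let $Q$ be a quadratic module of $R[z]$ containing $\Crit[\tau]$ for some $\tau\in R[z]$. Then every $Q$-prime $\pp$ contains $f-v$ for some $v\in R$.
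\end{lem}

\begin{proof}
The field $F=F_\pp$ is real, so each of its elements that is algebraic over $R$ lies in $R$. Suppose $\bar f$ is transcendental over $R$. Since the characteristic is zero, there is an $R$-derivation $D:F\to F$ with
\[
D\bar f=-(1+\bar\tau)/2 .
\]
Write $\bar G=P\Delta P^T$ over $F$, with $P$ invertible and $\Delta=\diag(a_1,\dots,a_m)$. Let $C$ be the diagonal matrix with $C_{ii}=Da_i/(2a_i)$ if $a_i\ne0$, and $C_{ii}=0$ otherwise. Then $D\Delta=C\Delta+\Delta C$, and the product rule gives
\begin{equation}\label{DG}
D\bar G=V\bar G+\bar GV^T,\qquad V=(DP+PC)P^{-1}.
\end{equation}
Clearing denominators, choose $c\in R[z]\setminus\pp$, $h\in R[z]^n$ and $U\in R[z]^{m\times m}$ with
\[
\bar h_i=\bar c\,D\bar x_i\quad(i=1,\dots,n),\qquad\bar U=-\bar c\,V .
\]
By the chain rule, the images of $h^T\nabla f$ and $\nabla G[h]$ are $\bar c\,D\bar f$ and $\bar c\,D\bar G$. So by \eqref{DG}, all entries of the symmetric matrix
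\[
E=\nabla G[h]+UG+GU^T
\]
lie in $\pp$. Put $b=c^2+\|E\|^2$, so that $\bar b=\bar c^2$. For the triple $(2ch,b,2cU)$, the matrix in \eqref{W} is
\[
2cE+bI_m=(cI_m+E)^2+(\|E\|^2I_m-E^2).
\]
The first summand is SOS. The second is the sum, over the columns $w$ of $E$, of
\[
\|w\|^2I_m-ww^T=\sum_{i<j}(w_ie_j-w_je_i)(w_ie_j-w_je_i)^T,
\]
where the $e_i$ are the unit vectors. Hence $2c\,h^T\nabla f+b\tau\in\Crit[\tau]\subseteq Q$. The image of this polynomial in $F$ is $\bar c^2(2D\bar f+\bar\tau)=-\bar c^2$. Thus $-1\in Q(\pp)$, a contradiction.
\end{proof}

By Lemma~\ref{contain}, this applies to the module $Q$ of each of the three types. For that module, define
\[
Z=\{v\in R:\ -1\notin Q+\Ideal[f-v]\}.
\]

\begin{lem}\label{cert}
The set $Z$ is finite. If $\delta\in R$ and $\delta\le v$ for all $v\in Z$, then there is an order $k$ such that $f-\delta+\epsilon\in Q_{2k}$ for all $\epsilon>0$.
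\end{lem}

\begin{proof}
By Lemma~\ref{key}, every $Q$-prime meets the set $\{q(f):0\ne q\in R[t]\}$. Lemma~\ref{prime} gives $q\ne0$ with $-q(f)^2\in Q$. Then $-q(v)^2\in Q+\Ideal[f-v]$ for all $v$, so $Z$ consists of roots of $q$.

Let $\varphi_v$ $(v\in Z)$ be the Lagrange interpolation polynomials of $Z$, and put
\begin{equation}\label{sigma}
\sigma=\sum_{v\in Z}(v-\delta)\varphi_v(f)^2\in\Sigma[z],\qquad g=f-\delta-\sigma .
\end{equation}
Let $\pp$ be a $Q$-prime, with $f-v\in\pp$. The set $Q+\Ideal[f-v]$ maps into $Q(\pp)$, so $v\in Z$. Therefore $g\in\pp$. Applying Lemma~\ref{prime} to the powers of $g$, we get
\begin{equation}\label{nil}
-g^{2\ell}\in Q\quad\text{for some }\ell\ge1 .
\end{equation}
We finish with an identity of Nie \cite{NieRV,NieLME}. The univariate polynomial $\omega(t)=1+t+t^{2\ell}/(2\ell)$ has minimum $\omega(-1)>0$, so it is SOS. For $\epsilon>0$,
\[
f-\delta+\epsilon=\sigma+\epsilon\,\omega(g/\epsilon)+\frac{\epsilon^{1-2\ell}}{2\ell}\,(-g^{2\ell}).
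\]
The three terms lie in $Q_{2k}$ for an order $k$ independent of $\epsilon$.
\end{proof}

\subsection{Step 2: representations on level sets}
Identify $\{0,1\}^r$ with $\mathbb F_2^r$, and let the weight $|\alpha|$ be the number of nonzero entries of $\alpha$.

\begin{lem}\label{forms}
Let $F\supseteq R$ be a real field. Let $a_1,\dots,a_r\in F^\times$ be such that no ordering makes them all positive. Let $s\ge1$, and assume $2s\ge r$ or $s\ge\operatorname{trdeg}(F/R)$. Then the diagonal form with entries $a^\alpha$, for $\alpha\in\{0,1\}^r$ and $|\alpha|\le s$, is weakly isotropic.
\end{lem}

\begin{proof}
Suppose $2s\ge r$. The form with all $2^r$ entries $a^\alpha$ has signature $\prod_i(1+\operatorname{sign}a_i)=0$ at each ordering. By Theorem~\ref{LG}(i), a multiple of it is hyperbolic. More than half of the $\alpha$ satisfy $|\alpha|\le s$. A subspace of more than half the dimension of a hyperbolic space contains a nonzero isotropic vector. This proves the first case.

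The second case follows from the next claim, with $H=\mathbb F_2^r$ and $\chi(\alpha)=a^\alpha$.

\smallskip
\noindent\emph{Claim.} Let $H\subseteq\mathbb F_2^r$ be a subspace of codimension $c$. Let $F$ be a real field of transcendence degree $t$ over a real closed subfield $R$, with $c+\max\{t,1\}\le s$. Let $\chi:H\to F^\times/F^{\times2}$ be a homomorphism such that no ordering makes all of $\chi(H)$ positive. Then the form $\phi$ with entries $\chi(\alpha)$, for $\alpha\in H$ and $|\alpha|\le s$, is weakly isotropic.
\smallskip

We use induction on $\dim H$ and verify the conditions of Theorem~\ref{LG}(ii). The case $H=0$ is vacuous. Any $c+1$ coordinates contain the support of a nonzero vector of $H$. Hence $H$ is spanned by vectors of weight at most $c+1\le s$. Since $\chi(0)=1$, the form $\phi$ is indefinite at every ordering.

Let $\nu$ be a valuation with real residue field at which $\phi$ has at least two residue forms. The kernel $H'$ of $\nu\circ\chi:H\to\Gamma/2\Gamma$ is then a proper subspace of $H$. Taking residues of unit representatives gives a homomorphism $\chi':H'\to F_\nu^\times/F_\nu^{\times2}$. No ordering of $F_\nu$ makes all of $\chi'(H')$ positive. Otherwise the Baer-Krull theorem, applied to a basis of a complement of $H'$ in $H$, would give an ordering of $F$ making $\chi(H)$ positive.

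Let $c'$ be the codimension of $H'$ in $\mathbb F_2^r$, and let $t'=\operatorname{trdeg}(F_\nu/R_\nu)$. By \eqref{abh}, we have $c'+t'\le c+t\le s$. If $c'<s$, the induction hypothesis applies to $\chi'$. It shows that the residue form of the zero class is weakly isotropic.

If $c'=s$, then $t'=0$ and $F_\nu$ is real closed. Since $H'$ is spanned by vectors of weight at most $s+1$, one such vector $\alpha$ has $\chi'(\alpha)<0$. We write $\alpha=\beta+\beta'$ with $\beta,\beta'\in H$ of weight at most $s$. If $|\alpha|\le s$, take $\beta=0$. Otherwise, take a nonzero $\beta\in H$ supported on $c+1\le s$ of the coordinates in the support of $\alpha$. Then $\chi(\beta)$ and $\chi(\beta')$ give entries of opposite signs in the same residue form, which is therefore isotropic. This proves the claim.
\end{proof}

\begin{lem}\label{pss}
Suppose $s\ge\min\{m/2,n-1\}$. Let $v\in R$, and let $p\in R[x]$ vanish on $\{x\in R^n:G(x)\succeq0,\ f(x)=v\}$. Then, for some $\ell\ge1$,
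\[
-p^{2\ell}\in\QM[\GG_s]+\Ideal[f-v].
\]
\end{lem}

\begin{proof}
Let $S\subseteq R[x]$ be the quadratic module on the right. If the conclusion fails, Lemma~\ref{prime} gives an $S$-prime $\pp$ with $p\notin\pp$ and $f-v\in\pp$. Since $f$ is nonconstant, $\operatorname{trdeg}(F_\pp/R)\le n-1$. Write
\[
\bar G=P\diag(a_1,\dots,a_r,0,\dots,0)P^T,
\]
with $P$ invertible, $a_i\ne0$ and $r\le m$.

Suppose an ordering of $F_\pp$ makes all $a_i$ positive. Then $\bar x$ solves the system $G\succeq0$, $f=v$, $p\ne0$ over the real closure. By Tarski's transfer principle, this system has a solution in $R^n$, contrary to the hypothesis.

So Lemma~\ref{forms} applies, and the form with entries $a^\alpha$, $|\alpha|\le s$, is weakly isotropic. By \eqref{CB}, these entries lie in $S(\pp)$. Hence $-1\in S(\pp)$, a contradiction.
\end{proof}

\subsection{Step 3: proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
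(i) We use the model-theoretic method for degree bounds; see \cite[Chapter~8]{PD}. Fix $n,m,d$, the type, and $s\ge\min\{m/2,n-1\}$. Let $\mathbf c$ be the finite tuple consisting of a scalar $\delta$ and the coefficients of $f$, $G$, and $\tau$ or $\Theta$. Let $\Phi_k(\mathbf c)$ be the statement:
\begin{quote}
if $f$ is nonconstant and $f(x)\ge\delta$ whenever $G(x)\succeq0$, then $f-\delta+\epsilon\in Q_{2k}$ for all $\epsilon>0$.
\end{quote}
Membership in $Q_{2k}$ is described by Gram matrices of bounded size. So $\Phi_k$ is a first order formula in the language of ordered fields. Also, $\Phi_k$ implies $\Phi_{k+1}$.

Let $\mathbf c$ be a tuple over a real closed field that satisfies the premise of $\Phi_k$. Lemma~\ref{pss} with $p=1$ shows that $Z$ contains no $v<\delta$. By Lemma~\ref{cert}, $\Phi_k(\mathbf c)$ holds for some $k$. Thus the axioms of real closed fields, together with all the formulas $\neg\Phi_k(\mathbf c)$, have no model. By the compactness theorem, there is $N$ such that $\Phi_N(\mathbf c)$ holds for every $\mathbf c$.

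Take the largest such $N$ over the three types and the finitely many $s$. Over $\re$, with $\delta=f_{\min}$, we obtain $\fsos\ge f_{\min}$ for $k\ge N$. The conclusion follows from \eqref{weak}.

(ii) Let $v<\gamma<f_{\min}$, and suppose \eqref{level} holds. By the theorem of Scherer and Hol,
\[
f-\gamma\in\QM[G,\rho-\|x\|^2]\subseteq Q+\Ideal[f-v].
\]
So the last set contains the negative number $v-\gamma$, and $v\notin Z$. If this holds for all $v<f_{\min}$, then Lemma~\ref{cert} with $\delta=f_{\min}$ and \eqref{weak} give tightness.

Conversely, suppose the hierarchy is tight, and let $v<\gamma<f_{\min}$. Then $f-\gamma\in Q$, so $Q+\Ideal[f-v]$ contains $-1$. Since $4p=(p+1)^2-(p-1)^2$, it contains every polynomial $p$.
\end{proof}

\section{Detection of tightness and extraction of minimizers}\label{sc:flat}

Tightness is usually detected by flat truncation, that is, by equal ranks of successive moment matrices \cite{HL}. In \cite[Theorem~6.1]{HNWX}, this is obtained when the real critical variety is finite, or under a separation hypothesis. In the setting of Theorem~\ref{main}(i), neither is needed. Let $y|_x$ be the part of $y$ indexed by monomials in $x$.

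\begin{theorem}\label{flat}
Suppose Assumption~\ref{ass} holds, $s\ge\min\{m/2,n-1\}$, and \eqref{mpo} has finitely many minimizers $u_1,\dots,u_r$. Fix $t\ge r$. For all large $k$, every minimizer $y$ of the moment relaxation satisfies
\[
\langle x^\alpha,y\rangle=\sum_{j=1}^r\lambda_ju_j^\alpha\qquad(|\alpha|\le2t)
\]
for some $\lambda_j\ge0$ with sum $1$. In particular, the matrices $M_i[y|_x]$, for $r-1\le i\le t$, have the same rank.
\end{theorem}

\begin{proof}
Let $J$ be the set of $p\in\re[z]$ such that $\langle p^2,y\rangle=0$ for all minimizers $y$ of all sufficiently large orders. If $p\in J$ and $q$ is fixed, the Cauchy-Schwarz inequality gives $\langle pq,y\rangle=0$ at large orders. Hence $J$ is an ideal. Moreover, $p^2\in J$ implies $p\in J$, so $J$ is radical. Since feasible $y$ are nonnegative on $Q_{2k}$, we get
\begin{equation}\label{J}
-p^{2\ell}\in Q+J\quad\Longrightarrow\quad p\in J .
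\end{equation}

Take $\sigma$ and $g$ as in \eqref{sigma}, with $\delta=f_{\min}$. By \eqref{nil} and \eqref{J}, we have $g\in J$. By tightness, $\langle\sigma,y\rangle=\langle f-f_{\min},y\rangle=0$ at large orders. As $\sigma$ is SOS, it is a sum of squares of elements of $J$. Hence $f-f_{\min}\in J$. Lemma~\ref{pss} and \eqref{J} now show that $J$ contains every $p\in\re[x]$ vanishing at $u_1,\dots,u_r$.

Choose $q_j\in\re[x]_{r-1}$ with $q_j(u_j)=1$ and $q_j(u_i)=0$ for $i\ne j$. The finitely many polynomials $x^\alpha-\sum_ju_j^\alpha q_j^2$, $|\alpha|\le2t$, lie in $J$. This gives the formula, with $\lambda_j=\langle q_j^2,y\rangle$. The vectors $[u_j]_{r-1}$ are linearly independent, so each rank equals the number of positive $\lambda_j$.
\end{proof}

\section{Examples where tightness fails}\label{sc:ex}

In the following examples, the relaxations cannot certify that a hypersurface of critical points is infeasible. The leading term argument is that of the Jacobi-Prestel example \cite[Example~6.3.1]{PD}.

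\begin{proof}[Proof of Theorem~\ref{sharp}]
Let $r=2s+1$ and
\[
G_0=\begin{bmatrix}x_1&1&&\\1&x_2&\ddots&\\&\ddots&\ddots&1\\&&1&x_r\end{bmatrix},\qquad
p=x_1+\dots+x_r+x_1x_2\cdots x_{r-1}.
\]
Put $G=\diag(G_0,I_{m-r})$ and $f=p^2$. The variables $x_i$ with $i>r$ do not occur.

\emph{The hypotheses.} On $K$, we have $x_1,\dots,x_r\ge0$ and $x_1x_2\ge1$. So $p\ge x_1+\dots+x_r\ge2$ there. The constraint is strictly feasible, for instance at $(3,\dots,3)$. Hence $f_{\min}\ge4$, and it is achieved at a KKT point.

For every $x\in\mathbb C^n$, deleting the first row and the last column of $G_0(x)$ leaves a triangular matrix with unit diagonal. Thus $\operatorname{rank}G(x)\ge m-1$. Suppose $X$ is symmetric, $G(x)X=0$ and $\nabla G(x)^*[X]=0$. Then $X$ has rank at most one and zero diagonal, so $X=0$. Therefore $G$ is nondegenerate. The construction in \cite[Section~3]{HNWX} then gives $\Theta$ satisfying (H2), and its entries are polynomial combinations of the entries of $\nabla f=2p\nabla p$.

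\emph{Restriction to $p=0$.} Let $\psi:\re[z]\to\re[x_1,\dots,x_{r-1}]$ be the algebra homomorphism that fixes $x_1,\dots,x_{r-1}$, sends $x_r$ to $x_r-p$, and sends the remaining variables to $0$. It annihilates $p$, and hence $f$, $\nabla f$ and $\Theta$. For types (A) and (B), $\psi(\tau)$ is a nonnegative constant. Put
\[
H=\psi(G),\qquad\widehat H=\diag(1,H^{[1]},\dots,H^{[s]}).
\]
We claim that, for polynomial vectors $w_i$,
\begin{equation}\label{aniso}
\sum_iw_i^T\widehat Hw_i=0\quad\Longrightarrow\quad w_i=0\text{ for all }i .
\end{equation}

Use the graded lexicographic order, and extend leading terms multiplicatively to rational functions. By Gaussian elimination over $\re(x_1,\dots,x_{r-1})$, the matrix $H$ is congruent to $\diag(a_1,\dots,a_r,I_{m-r})$, where $a_1=x_1$ and $a_j=H_{jj}-1/a_{j-1}$. The leading term of $a_j$ is $x_j$ for $j<r$, and it is $-x_1\cdots x_{r-1}$ for $j=r$.

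By \eqref{CB}, $\widehat H$ is congruent to a diagonal matrix whose entries have the form $a^\alpha$, with $\alpha\in\{0,1\}^r$ and $|\alpha|\le s$. The leading monomials of $a^\alpha$ and $a^\beta$ agree modulo squares only if $\alpha=\beta$ or $\alpha+\beta=(1,\dots,1)$. The latter is impossible, since $2s<r$. So in a sum of nonzero terms $c^2a^\alpha$, all terms with the largest leading monomial have leading coefficients of the same sign. They cannot cancel, which proves \eqref{aniso}.

\emph{A feasible moment sequence.} Fix $k$, and let
\[
\mathcal C=\Big\{\sum_iw_i^T\widehat Hw_i:\ \deg w_i\le kr\Big\}.
\]
This cone is the image of a cone of positive semidefinite Gram matrices under a linear map. By \eqref{aniso}, the map annihilates no nonzero positive semidefinite matrix, so $\mathcal C$ is closed. Also by \eqref{aniso}, we have $-1\notin\mathcal C$. By separation, there is a linear functional $\lambda$ on $\re[x_1,\dots,x_{r-1}]$ with $\lambda(1)=1$ and $\lambda\ge0$ on $\mathcal C$.

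Define $y$ by $\langle q,y\rangle=\lambda(\psi(q))$. Since $\psi$ multiplies degrees by at most $r$, it maps $\QM[\GG_s]_{2k}$ into $\mathcal C$. Therefore $y$ is feasible for \eqref{momC} in type (C). In types (A) and (B), $y$ together with $Y=0$ is feasible for \eqref{mom}. In all cases $\langle f,y\rangle=0$. Since $f$ is a square, we conclude that $0\le\fsos\le\fmom\le0$.
\end{proof}

\begin{example}
The smallest instance is
\[
\min\ (x_1+x_2+x_3+x_1x_2)^2\quad\st\quad
\begin{bmatrix}x_1&1&0\\1&x_2&1\\0&1&x_3\end{bmatrix}\succeq0 .
\]
The hierarchy of \cite{HNWX} returns $0$ at every order, although $f_{\min}\ge4$. By Theorem~\ref{main}(i), adding the single $3$-by-$3$ constraint $G^{[2]}\succeq0$ makes it tight.
\end{example}

\section{Conclusions and discussions}\label{sc:con}

Tight relaxations based on the KKT conditions require neither multiplier expressions nor an Archimedean condition. Linear moments of the multiplier, with a trace bound, replace the former. Compound matrices replace the latter, and they are unnecessary when $\min\{n,m\}\le2$ or when \eqref{level} holds for $s=1$.

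Hypothesis (H1) cannot be dropped for these relaxations. Let $n=m=1$, $f=x$ and $G=-x^2$. The choice $h=-(1+\tau)$, $b=1$, $U=-(1+\tau)^2/2$ gives $W=(1+x+\tau x)^2$. Hence $-1\in\Crit[\tau]$, and the moment relaxations of large order are infeasible.

Two questions are not settled here. First, the order $N(n,m,d)$ is computable, by deciding the sentences $\forall\mathbf c\,\Phi_k(\mathbf c)$ in turn, but our proof gives no useful estimate for it. Second, Theorems~\ref{main} and \ref{sharp} decide whether a given $s$ always suffices, except when $s+1<n\le2s<m$. This range is empty for $s=1$. Since $G^{[j]}$ has size $\binom mj$, it would be useful to know the least sufficient $s$ when $m$ is much larger than $n$.

\end{document}
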